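# ipLLM: Linear-Time Proofs for Large Language Models without Committed Activations

Claude

*Autonomous unpublished manuscript*

## Abstract

Proof systems for large language models (LLMs) check a matrix product without committing to it. To round that product, or to apply Softmax to it, zkLLM and its successors commit to the digits of every entry. These commitments can outnumber the weights, and they are remade for each prompt. We ask whether a linear-time prover needs them, and show that it does not.

Our main tool, `tmod`, reduces a claim about the residues of an integer tensor modulo a small prime to a claim about the tensor itself. It takes linear time, uses no commitment, and is sound against unbounded provers. It works by moving the claim to a field of another characteristic and back. From it we obtain exact rounding, table lookups and range proofs, all without auxiliary commitments.

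The result is **ipLLM**, a statistically sound interactive proof for fixed-point inference. Consider $L$ tensor operations on a total of $A$ entries of $O(\log A)$ bits, and fix any $\varepsilon>0$. The prover spends $O(A+LA^\varepsilon)$ word operations beyond the inference itself and sends $O(LA^\varepsilon)$ words. The verifier needs one multilinear evaluation of each weight tensor. The results are asymptotic, and we report no implementation.

## 1 Introduction

A client of a hosted LLM may want evidence that a reply came from a particular model. zkLLM, by Sun, Li and Zhang [1], supplies such evidence for models with billions of parameters. The owner commits to the weights once. For each prompt, a chain of sumchecks carries a claim about the output back to claims about the weights.

Matrix products fit this chain well. A claim about the attention scores $\mathbf Z=\mathbf Q\mathbf K^\top$ reduces to claims about $\mathbf Q$ and $\mathbf K$, with no commitment to $\mathbf Z$ [2]. The next operation does not fit. The `zkAttn` protocol of [1] splits each shifted score into digits, exponentiates the digits by table lookup, and commits to all the resulting tensors. With five digits and 2048 tokens, the digit tensors of LLaMa-2-13B have $3.4\times10^{10}$ entries, more than the model has weights. Recent systems have the same feature. Sable [3] commits to about $6\times10^{11}$ field elements for one 16,384-token sequence.

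Yet the digits are determined by $\mathbf Z$. *Can a claim about the digits be reduced to a claim about $\mathbf Z$, in linear time and with nothing committed?*

The methods we know each miss part of this goal. Rounding can be written as an arithmetic circuit over a Galois ring, but the circuit for each entry grows with the word length [4]. Logup\* [5] avoids per-entry commitments when the input is narrow enough to index a table. However, it commits to a vector as long as that table, so wide inputs still have to be split.

We answer the question positively. Our contributions are:

- **`tmod`**, a linear-time reduction from any function of $\mathbf Z \bmod p$ to $\mathbf Z$. It needs only a bound on the entries of $\mathbf Z$, and does not depend on how $\mathbf Z$ was computed.
- **`tdiv`, `tgather` and `trange`**, which handle exact division by a constant, indexed lookup and range checking. They commit to no digits, multiplicities or outputs. Their communication can be an arbitrarily small power of the tensor and table sizes while the prover stays linear.
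- **ipLLM**, to our knowledge the first statistically sound proof for exactly rounded inference that has sublinear communication and additive prover overhead linear in the number of weights and activations. In its zero-knowledge version, the only commitments made per prompt are to the short transcript.

## 2 Technical overview

The `tlookup` argument of [1] rests on the logarithmic derivative [6] of a polynomial identity of the form

$$\prod_i (X-\mathbf Z_i)^{\mathbf w_i}=\prod_z (X-z)^{\mathbf m_z}. \tag{1}$$

We use (1) itself, in characteristic $p$. There the bases are reduced modulo $p$ at no cost, while the exponents remain integers. So (1) says exactly that $\mathbf m_z$ is the total weight of the entries congruent to $z$ modulo $p$. This is a statement about integers, and it can be used in any other field.

Let $\mathbb F$ be the large prime field of the surrounding proof, and let $\mathbb E$ be a large field of characteristic $p$. Starting from a claim over $\mathbb F$ about $\mathbf Y=\mathbf T(\mathbf Z\bmod p)$, `tmod` proceeds as follows.

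1. Replace the claim by one about $\sum_i \mathbf w_i\mathbf Y_i$, for random nonnegative integer weights $\mathbf w$.
2. Let the prover send the $p$ integers $\mathbf m_z$, which determine this sum.
3. Check (1) at a random point of $\mathbb E$. This leaves a claim about $\mathbf Z$ over $\mathbb E$.
4. Replace that claim by a few integer combinations of the entries of $\mathbf Z$. These are too small to wrap around in $\mathbb F$, so they can be checked there.

The main difficulty is time. Raising each factor in (1) to an independent $\lambda$-bit power would take $\Theta(\lambda)$ gates per entry. We instead derive $\mathbf w$ from a random sketch computed by a linear number of additions. Replacing each addition by a multiplication then gives a linear-size circuit for the left side of (1).

## 3 Preliminaries

### 3.1 Notations

We write $[N]=\{0,\dots,N-1\}$ and take logarithms in base 2. Tensor dimensions are powers of two, and indices are identified with bit strings. The multilinear extension of a tensor $\mathbf X$ is

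$$\widetilde{\mathbf X}(u)=\sum_i \mathrm{eq}(u,i)\mathbf X_i,\qquad \mathrm{eq}(u,i)=\prod_k\big(u_ki_k+(1-u_k)(1-i_k)\big).$$

An integer tensor can be read over any field. For a matrix $H$ of nonnegative integers, $\mathbf X^H$ is the multiplicative analogue of $H\mathbf X$, namely $(\mathbf X^H)_a=\prod_i\mathbf X_i^{H_{ai}}$, with $0^0=1$.

### 3.2 Claims, reductions and sumchecks

A *claim* on $\mathbf X$ is a pair $(u,v)$. It is *true* if $\widetilde{\mathbf X}(u)=v$.

A *reduction* is a public-coin protocol in which the verifier starts with some claims and either rejects or outputs new ones. The verifier has no access to the tensors. With true input claims and an honest prover, it always outputs true claims. The reduction has *error* $\delta$ if, whenever some input claim is false, no prover can make it output only true claims with probability above $\delta$.

**Lemma 3.1** (standard sumchecks [2, 7, 8]). *Over a finite field $\mathbb K$, for tensors of total length $S$, the following reductions have prover time $O(S)$, communication and verifier time $O(\log S)$, and error $O(\log S/|\mathbb K|)$:*

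- *(a) from two claims on a tensor to one;*
- *(b) from an entrywise polynomial of constant degree in constantly many tensors, to those tensors;*
- *(c) from a possibly batched matrix product, to its factors;*
- *(d) from a sum along an axis, a broadcast, a permutation of index bits, a half of a tensor, or a concatenation of two halves, to the operands.*

*A public factor in (c) with $O(t)$ rows, columns and nonzero entries need not be counted in $S$. It costs each party $O(t)$, and the verifier checks the claim on it directly.*

Reductions compose. Suppose that tensors form an acyclic graph in which each non-source reduces to its parents. Process them in reverse order, merging the claims on each tensor by (a). If an initial claim is false, then the verifier rejects or holds a false claim on a source, except with probability at most the sum of the errors.

### 3.3 Expanders

**Lemma 3.2** (lossless expanders [9]). *There are constants $\Delta\ge2$ and $0<\alpha<1/2$ with the following property. For every power of two $n\geq 2$, one can build in time $\mathrm{poly}(n)$ a bipartite multigraph with $n$ left vertices of degree $\Delta$ and $n/2$ right vertices of degree at most $4\Delta$, in which every left set $S$ with $|S|\le\alpha n$ has at least $\frac34\Delta|S|$ neighbours.*

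To obtain the bound on right degrees, take the graph of [9] with $n/4$ right vertices and split each vertex into as few pieces of degree at most $4\Delta$ as possible. This gives at most $n/2$ vertices and shrinks no neighbourhood. Small $n$ are covered by decreasing $\alpha$.

We write $G_n$ for the $(n/2)\times n$ adjacency matrix and set $\kappa=1+2\lceil\log 4\Delta\rceil$.

### 3.4 Settings and security assumptions

The prover is computationally unbounded, except in Corollary 7.5. The parameters are a bound $B\ge2$ on tensor lengths and model values, a prime $p$, and an integer $\lambda\ge\log B$. We use the fields $\mathbb F=\mathbb F_P$, with $P$ prime, and $\mathbb E=\mathbb F_{p^e}$, where

$$P\ge 2^{2\lambda}(pB)^{3\kappa+10},\qquad P\le|\mathbb E|<pP. \tag{2}$$

The fields and expanders are public and fixed in advance. We put $K=\lceil\log_pB\rceil$.

A *step* is a field operation, a memory access, or an arithmetic operation on $O(\log P)$-bit integers. Communication is counted in $O(\log P)$-bit elements.

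## 4 `tmod`: residues without commitments

### 4.1 A sketch made of additions

Let $q=\lceil\lambda/\alpha\rceil$. Let $s$ be the least power of two with $s\ge q(2\log s+1)$, and let $t=s^2=O(\lambda^2\log^2\lambda)$.

Define a random $s\times t$ matrix $H$ of nonnegative integers as follows. Given $\mathbf x$ of length $t$, set $\mathbf x^{(0)}=\mathbf x$ and $\mathbf x^{(k+1)}=G_{t/2^k}\mathbf x^{(k)}$. Then $H\mathbf x$ lists the entries at $q$ independent uniform positions of each of $\mathbf x^{(0)},\dots,\mathbf x^{(\log t)}$, padded with zeros.

A *norm* on an abelian group is a nonnegative function with $\|0\|=0$, $\|-x\|=\|x\|$ and $\|x+y\|\le\|x\|+\|y\|$. We use two norms. The discrete norm is 1 on every nonzero element. The centred norm on $\mathbb F$ is the absolute value of the representative in $(-P/2,P/2)$.

**Lemma 4.1.** *For any norm and any $\tau\ge0$, if $\|\mathbf x\|_\infty>6t\tau$, then $\|H\mathbf x\|_\infty>\tau$ except with probability $2^{-\lambda}$. In particular, if $\mathbf x\ne0$, then $H\mathbf x\neq0$ except with that probability.*

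Now let $\mathbf X_0=\mathbf X$ have any length $D$. While $\mathbf X_j$ is longer than $t$, view it as a matrix with $t$ rows indexed by its leading index bits. Set $\mathbf X_{j+1}=H_j\mathbf X_j$, where $H_j$ is a fresh copy of $H$. The last tensor has length at most $t$. We call it the *sketch* and write it as $\mathcal H\mathbf X$.

**Lemma 4.2.**

1. *$\mathcal H$ is a composition of $O(\log D)$ layers whose inputs and outputs have total length $O(D)$. Each layer multiplies the current tensor, viewed as a matrix, by a nonnegative integer matrix with $O(t)$ rows and columns and with row sums at most $4\Delta$.*
2. *The entries of $\mathcal H$ sum to at most $D^\kappa$.*
3. *If $\|\mathbf X\|_\infty>D^4\tau$, then $\|\mathcal H\mathbf X\|_\infty>\tau$ except with probability $2^{-\lambda}\log D$.*

Both lemmas are proved in Appendix A.

### 4.2 From claims to sketches and back

The following procedures work over either field.

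**Down** turns a claim $(u,v)$ on $\mathbf X$ into a random $\mathcal H$ and an alleged value of $\mathcal H\mathbf X$. Its state $(j,\nu,u,\mathbf y)$ asserts that $\mathbf y_a=\widetilde{\mathbf X}_j(a,u)$ for all $a\in[\nu]$. The initial state is $(0,1,u,(v))$. It repeats two steps.

1. Let $\nu'$ be the smaller of $t$ and the length of $\mathbf X_j$. Split $u=(u',u'')$, where $u'$ has length $\log(\nu'/\nu)$. The prover sends the $\nu'$ values $\mathbf y'_{a,a'}=\widetilde{\mathbf X}_j(a,a',u'')$. The verifier checks that $\mathbf y_a=\sum_{a'}\mathrm{eq}(u',a')\mathbf y'_{a,a'}$ for all $a$.
2. If $\mathbf X_j$ has length at most $t$, output $\mathbf y'$. Otherwise the verifier sends the random positions that define $H_j$, and the state becomes $(j+1,s,u'',H_j\mathbf y')$.

**Up$^+$** turns an alleged value of $\mathcal H\mathbf X$ into a claim on $\mathbf X$. The verifier evaluates the extension of the alleged vector at a random point. It then passes this claim back through the layers by Lemma 3.1(c).

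**Up$^\times$** does the same for $\mathbf X^{\mathcal H}$. Write a layer matrix as $\Lambda=\sum_{k=1}^{4\Delta}\Pi_k$, where each $\Pi_k$ is a 0/1 matrix with at most one 1 per row. Then

$$\mathbf U^\Lambda=\bigodot_{k=1}^{4\Delta}\big(\mathbf 1+\Pi_k(\mathbf U-\mathbf 1)\big),$$

where $\odot$ is the entrywise product and $\mathbf 1$ is all ones. Lemma 3.1(a)–(c) therefore handles each layer.

**Lemma 4.3.** *With an honest prover and a correct input, each procedure gives a correct output. With an incorrect input, each rejects or gives an incorrect output, except with probability $O(\lambda2^{-\lambda})$. For Up$^+$ and Up$^\times$ this holds for every fixed $\mathcal H$. The prover takes $O(D+t\log D)$ steps. Communication and verifier time are $O(t\log D)$.*

*Proof.* Completeness follows from the definitions.

Suppose that the state of Down is false and the check passes. Then $\mathbf y'$ differs from the true vector, by an error that is fixed before $H_j$ is drawn. We have $\widetilde{\mathbf X}_{j+1}(\cdot,u'')=H_j\widetilde{\mathbf X}_j(\cdot,u'')$. By Lemma 4.1, the next state is false except with probability $2^{-\lambda}$. There are at most $\log D\le\lambda$ draws.

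In Up, a wrong vector gives a false claim except with probability $(\log D)/P$, by the Schwartz–Zippel lemma. The layers add error $O(\log^2D/P)$.

Each round of Down costs the prover time linear in the length of $\mathbf X_j$, and costs the verifier $O(t)$. The remaining bounds follow from Lemmas 3.1 and 4.2(1), using $\log D\le t$. ∎

### 4.3 The main protocol

**Protocol 1 (`tmod`).**

*Require:* a tensor $\mathbf Z\in\mathbb Z^D$ with $|\mathbf Z_i|\le M$, where $M$ is public and $2MD^\kappa<P$; a public table $\mathbf T\in\mathbb F^p$; and a claim over $\mathbb F$ on the tensor $\mathbf Y_i=\mathbf T_{\mathbf Z_i\bmod p}$.

1. Run Down on $\mathbf Y$ over $\mathbb F$, obtaining $\mathcal H$ and an alleged sketch $\mathbf y$.
2. The verifier sends independent uniform $\rho_a\in[2^\lambda]$, one for each row of $\mathcal H$. Define $\mathbf w=\mathcal H^\top\rho$ over the integers.
3. For each $z\in[p]$, the prover sends $\mathbf m_z=\sum_{i:\,\mathbf Z_i\equiv z\ (\mathrm{mod}\ p)}\mathbf w_i$. The verifier checks that these are nonnegative integers with sum at most $2^\lambda D^\kappa$, and that
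$$\sum_z\mathbf m_z\mathbf T_z=\langle\rho,\mathbf y\rangle\quad\text{in }\mathbb F.$$
4. The verifier sends a uniform $\beta\in\mathbb E$. The prover sends $\mathbf g=(\beta-\mathbf Z)^{\mathcal H}$. The verifier checks that
$$\prod_a\mathbf g_a^{\rho_a}=\prod_z(\beta-z)^{\mathbf m_z}\quad\text{in }\mathbb E.$$
5. Run Up$^\times$ on $\mathbf g$. It gives a claim $(u',v')$ on $\beta-\mathbf Z$, which is the claim $(u',\beta-v')$ on $\mathbf Z$ over $\mathbb E$.
6. Run Down on this claim over $\mathbb E$, obtaining a fresh $\mathcal H'$ and an alleged sketch $\mathbf y'$.
7. The prover sends the integer vector $\mathbf f=\mathcal H'\mathbf Z$. The verifier checks that $|\mathbf f_a|\le MD^\kappa$ for all $a$, and that $\mathbf f=\mathbf y'$ in $\mathbb E$.
8. Run Up$^+$ on $\mathbf f$ over $\mathbb F$, and output the resulting claim on $\mathbf Z$.

The input and output claims are both over $\mathbb F$, so the surrounding proof never sees $\mathbb E$.

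## 5 `tdiv`, `tgather` and `trange`: non-arithmetic operations

### 5.1 Exact division and digits

The protocol `tdiv` reduces $\lfloor\mathbf Z/\gamma\rfloor$ to $\mathbf Z$. Here $\gamma$ is a public positive integer, and $\gamma,|\mathbf Z_i|\le M\le B^{\kappa+5}$. We use the classical replacement of a division by a multiplication [10].

Put $\mathbf Z'=\mathbf Z+\gamma\lceil M/\gamma\rceil$, whose entries lie in $[3M]$. Let $k=O(K)$ be least with $p^k\ge3M\gamma$, and let $\mu=\lceil p^k/\gamma\rceil\le3pM$. For $x\in[3M]$,

$$0\le \frac{\mu x}{p^k}-\frac x\gamma\le\frac{x}{p^k}<\frac1\gamma,$$

so $\lfloor\mu x/p^k\rfloor=\lfloor x/\gamma\rfloor$. Define

$$\mathbf U_0=\mu\mathbf Z',\qquad \mathbf U_{j+1}=p^{-1}\big(\mathbf U_j-(\mathbf U_j\bmod p)\big). \tag{3}$$

Then $\lfloor\mathbf Z/\gamma\rfloor=\mathbf U_k-\lceil M/\gamma\rceil$.

The protocol runs (3) backwards, using `tmod` for the residues and Lemma 3.1 for the rest. Every entry of every $\mathbf U_j$ lies in $[9pM^2]$. By (2), $18pM^2D^\kappa<P$, so the requirement of Protocol 1 holds.

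This answers the opening question. In any base $b$, the $j$-th digit tensor is $\lfloor\mathbf Z/b^j\rfloor-b\lfloor\mathbf Z/b^{j+1}\rfloor$.

### 5.2 Indexed lookups

Let $\mathbf T\in\mathbb F^N$ and $\mathbf Z\in[N]^D$. The protocol `tgather` reduces the tensor $\mathbf Y_i=\mathbf T_{\mathbf Z_i}$ to $\mathbf Z$ and $\mathbf T$. The table may itself be a weight or an intermediate tensor.

1. For a claim at the point $u$, the prover computes $\omega_z=\sum_{i:\mathbf Z_i=z}\mathrm{eq}(u,i)$ for all $z\in[N]$. This takes $O(D+N)$ steps, and $\omega$ is not sent.
2. Since $\widetilde{\mathbf Y}(u)=\langle\omega,\mathbf T\rangle$, Lemma 3.1(c) gives claims on $\mathbf T$ and $\omega$ at a point $r$.
3. We have $\widetilde\omega(r)=\widetilde{\mathbf E}(u)$, where $\mathbf E_i=\mathrm{eq}(r,\mathbf Z_i)$. So the claim on $\omega$ is a claim on $\mathbf E$.
4. Let $b$ be the largest power of two with $b\le p$. Since $b\ge\sqrt p$, the tensor $\mathbf Z$ has at most $2K$ digit tensors $\mathbf X^{(j)}$ in base $b$. Split $r$ into matching blocks, so that
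$$\mathbf E_i=\prod_j\mathrm{eq}\big(r^{(j)},\mathbf X^{(j)}_i\big).$$
Reduce $\mathbf E$ to its factors, one product at a time.
5. Each factor applies a public table of length at most $p$ to $\mathbf X^{(j)}=\mathbf X^{(j)}\bmod p$. Reduce it to $\mathbf X^{(j)}$ by `tmod`, and reduce the digits to $\mathbf Z$ by `tdiv`.

### 5.3 Range proofs

The protocols above assume a bound on the entries. For the weights, that bound must be proved. Given an arbitrary $\mathbf Z\in\mathbb F^D$ and $R\le B$, `trange` reduces the statement $\mathbf Z\in[R]^D$ to one claim on $\mathbf Z$.

1. The verifier draws $\mathcal H$. The prover sends $\mathbf f=\mathcal H\mathbf Z$. The verifier checks that $\|\mathbf f\|_\infty\le BD^\kappa$ in the centred norm, and they run Up$^+$.
2. The verifier draws a point $u$. They run `tdiv`, with $M=B^{\kappa+5}$, on the claim that the extension of $\lfloor\mathbf Z/R\rfloor$ vanishes at $u$. Here $\mathbf Z$ is identified with its centred representative.
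3. They merge the two claims on $\mathbf Z$.

## 6 Putting everything together

### 6.1 Taxonomy of tensor operations

A *tensor program* is a straight-line program on integer tensors. Its inputs are public tensors and weight tensors. Each weight tensor has a declared range of at most $B$ consecutive integers. An instruction is one of the following:

- an operation from Lemma 3.1(b)–(d), with integer coefficients;
- a division $\lfloor\mathbf Z/\gamma\rfloor$ by a public integer $1\le\gamma\le B$;
- a lookup $(\mathbf T_{\mathbf Z_i})_i$.

Let $L$ be the number of instructions. The *size* $A\le B$ is the sum, over all instructions, of the lengths of their operands and results. Thus a product of two $n\times n$ matrices contributes $3n^2$.

We require that, for all weights in their declared ranges, every entry has absolute value at most $B$ and every lookup index is valid. A program can enforce this by clamping.

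The operations of a fixed-point transformer have this form.

**Comparisons.** If $|x|<M$, the indicator of $x\ge0$ is $1+\lfloor x/M\rfloor$. So ReLU, clamping, the maximum of two tensors and the causal mask each take $O(1)$ instructions. Row maxima take $O(\log B)$ instructions of geometrically decreasing size.

**Rescaling, activations and embeddings.** These are divisions and lookups.

**Normalization.** Reciprocals and square roots are needed only once per row. Binary search computes them in $O(\log B)$ instructions. The total size is linear when rows have length at least $\log B$.

**Attention.** We keep the product of digit tables from `zkAttn`. Its shift is advice from the prover, so we replace the shift by the row maximum and normalize explicitly.

For a row $\mathbf z$ of $n$ scores, let $x_j=\max\mathbf z-\mathbf z_j$ have digits $x_j^{(0)},\dots,x_j^{(J-1)}$ in a base $b$. For an inverse temperature $\eta>0$ and an integer scale $\theta\geq1$, set

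$$\mathbf e_j=\prod_{k<J}\Big\lfloor\theta\exp\big(-\eta b^kx_j^{(k)}\big)\Big\rceil,\qquad \mathbf y_j=\mathbf e_j\Big\lfloor\theta^{J+1}\Big/\sum_i\mathbf e_i\Big\rfloor. \tag{4}$$

Masked positions are left out of the maximum and given $\mathbf e_j=0$.

Consider a model with weights $\mathbf W$, $\ell$ layers, $h$ heads, width $O(d)$ and vocabulary size $V$, run on $n$ tokens. Suppose that $J=O(1)$, that $n,d\ge\log B$, and that no function table is longer than the tensor that queries it. Then

$$A=O\big(|\mathbf W|+\ell(nd+hn^2)+nV\big),\qquad L=O(\ell\log B).$$

### 6.2 Assembly of the proofs

**Protocol 2 (ipLLM).** The statement is that the weights lie in their declared ranges and that the program outputs a given tensor with entries in $[-B,B]$.

1. Run `trange` on each weight tensor, shifted so that its range starts at 0.
2. The verifier evaluates the extension of the alleged output at a random point, obtaining a claim.
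3. Process the instructions in reverse order by Lemma 3.1, `tdiv` and `tgather`. Merge all claims on the same tensor, including those from step 1.
4. Check the one remaining claim on each input tensor.

## 7 Analysis

### 7.1 Error analysis

Protocol 2 checks the integer program exactly, with no tolerance. The next bound shows that logarithmic word length suffices for inverse-polynomial accuracy in (4).

**Proposition 7.1.** $\|\mathbf y/\theta^{J+1}-\mathrm{Softmax}(\eta\mathbf z)\|_1\le n(J+1)/\theta$.

*Proof.* Let $\mathbf a_j=\exp(-\eta x_j)$, so that $\|\mathbf a\|_1\ge1$. After division by $\theta$, each factor in (4) lies in $[0,1]$ and has error at most $1/(2\theta)$. Hence $\|\mathbf e/\theta^J-\mathbf a\|_1\le nJ/(2\theta)$.

Normalizing both vectors multiplies this distance by at most $2/\|\mathbf a\|_1\le2$. The floor in (4) adds at most $\|\mathbf e\|_1/\theta^{J+1}\le n/\theta$. ∎

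### 7.2 Security and privacy analysis

**Theorem 7.2.** *`tmod` is a reduction from $\mathbf Y$ to $\mathbf Z$ with error $O(\lambda2^{-\lambda})$.*

*Proof.* Write $\mathbf m^*,\mathbf g^*,\mathbf f^*$ for the honest messages. By their definitions,

$$\sum_z\mathbf m^*_z\mathbf T_z=\langle\rho,\mathcal H\mathbf Y\rangle,\qquad \prod_a(\mathbf g^*_a)^{\rho_a}=\prod_i(\beta-\mathbf Z_i)^{\mathbf w_i}=\prod_z(\beta-z)^{\mathbf m^*_z}. \tag{5}$$

Lemma 4.2(2) gives $\sum_z\mathbf m_z^*\le2^\lambda D^\kappa$ and $|\mathbf f^*_a|\le MD^\kappa$. Together with Lemma 4.3, these facts prove completeness.

Now let the input claim be false. We follow the error through the protocol. Each assertion below holds unless the verifier rejects or the stated exceptional event occurs.

*Step 1.* By Lemma 4.3, $\mathbf y\ne\mathcal H\mathbf Y$, except with probability $O(\lambda2^{-\lambda})$.

*Steps 2 and 3.* The set $[2^\lambda]$ embeds in $\mathbb F$. Therefore $\langle\rho,\mathbf y\rangle\ne\langle\rho,\mathcal H\mathbf Y\rangle$, except with probability $2^{-\lambda}$. By (5), a message that passes the check has $\mathbf m\ne\mathbf m^*$.

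*Step 4.* By unique factorization, $\prod_z(X-z)^{\mathbf m_z}$ and $\prod_z(X-z)^{\mathbf m^*_z}$ are distinct in $\mathbb F_p[X]$. Both are fixed before $\beta$ is drawn, and both have degree at most $2^\lambda D^\kappa$. They agree at $\beta$ with probability at most $2^\lambda D^\kappa/|\mathbb E|\le2^{-\lambda}$. If they do not agree, (5) and the check force $\mathbf g\ne\mathbf g^*$.

*Steps 5 and 6.* By Lemma 4.3, the claim on $\mathbf Z$ over $\mathbb E$ is false, and then $\mathbf y'\ne\mathcal H'\mathbf Z$ in $\mathbb E$. The exceptional probability is $O(\lambda2^{-\lambda})$.

*Step 7.* Since $\mathbf f=\mathbf y'$ in $\mathbb E$, we have $\mathbf f\ne\mathbf f^*$ over the integers. Each coordinate of the difference has absolute value at most $2MD^\kappa<P$. So $\mathbf f\ne\mathbf f^*$ in $\mathbb F$.

*Step 8.* By Lemma 4.3, the output claim is false, except with probability $O(\lambda2^{-\lambda})$.

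A union bound finishes the proof. ∎

**Theorem 7.3.** *`tdiv`, `tgather` and `trange` are perfectly complete and have error $O(K^2\lambda2^{-\lambda})$.*

*Proof.* `tdiv` composes $O(K)$ instances of Theorem 7.2 and Lemma 3.1, and `tgather` composes $O(K^2)$. The tensors $\omega$ and $\mathbf E$ and the small tables depend on earlier coins, but each is fixed before the reduction that uses it begins. So the errors add.

Completeness of `trange` follows from Lemma 4.2(2) and the completeness of its parts. For soundness, let $\mathbf Z\notin[R]^D$. There are two cases.

Suppose first that $\|\mathbf Z\|_\infty>B^{\kappa+5}$, which is at least $D^4\cdot BD^\kappa$. By Lemma 4.2(3), the true sketch violates the bound in step 1, except with probability $\lambda2^{-\lambda}$. A vector that passes the check is then wrong, and Lemma 4.3 applies to Up$^+$.

Otherwise the requirement of `tdiv` holds, and $\lfloor\mathbf Z/R\rfloor$ is nonzero over $\mathbb F$. The claim in step 2 is then false, except with probability $(\log D)/P$.

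In either case, up to the stated error, the verifier rejects or a false claim enters the merge. ∎

**Theorem 7.4** (Security of ipLLM). *Protocol 2 is a public-coin interactive proof with perfect completeness and soundness error $O(K^2L\lambda2^{-\lambda})$ against unbounded provers. The verifier accesses each weight tensor only through one evaluation of its multilinear extension.*

*Proof.* Completeness is inherited from the reductions.

If a weight tensor is out of range, then up to the error of Theorem 7.3, step 1 rejects or produces a false claim on it. Merging preserves a false claim up to the error of Lemma 3.1, and step 4 then rejects.

Otherwise all tensors of the program obey the bound $B$. These tensors are determined by the inputs, and no message of the prover affects them. So the requirement of every reduction holds. A wrong output gives a false claim except with probability $(\log A)/P$. Composition and Theorem 7.3 carry it to a false claim on an input, or to an earlier rejection. ∎

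Privacy follows from the standard method of committing to the transcript [11, 12]. As in [1], the verifier is semi-honest.

**Corollary 7.5** (Zero knowledge). *Suppose the weights are committed with Hyrax [12] in a group of order $P$ in which the decisional Diffie–Hellman assumption holds. Then the same statement has an honest-verifier zero-knowledge argument whose soundness error exceeds that of Theorem 7.4 by a negligible amount. Its cryptographic work consists of commitments to the prover's messages and final values, one zero-knowledge argument about those commitments, and one evaluation argument per weight tensor.*

*Proof.* Replace each prover message by perfectly binding ElGamal commitments. All evaluation points depend only on the public coins, so the verifier can still evaluate the public tensors.

At the end, the prover sends Pedersen commitments to the claimed weight evaluations. It gives a zero-knowledge argument of knowledge that the committed transcript passes all other checks and ends in those values. Hyrax's evaluation argument shows that the same commitments hold the true evaluations.

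By perfect binding, a cheating prover defines an unbounded prover for Protocol 2. Outside the error of Theorem 7.4, acceptance therefore requires breaking one of the arguments or the binding of a Pedersen commitment.

The simulator commits to zeros and simulates the arguments. For indistinguishability, first replace the arguments by their simulations, and then use hiding. ∎

### 7.3 Overhead analysis

Put $\Gamma=p+t\log B=p+O(\lambda^2\log^2\lambda\cdot\log B)$.

**Theorem 7.6.** *The costs, up to absolute constant factors, are as follows. The last row assumes that the prover holds the results of the program's matrix products. In that row, $I$ is the total length of the public inputs and the output.*

| Protocol | Prover steps | Communication | Verifier steps |
|---|---|---|---|
| `tmod` | $D+\Gamma$ | $\Gamma$ | $\lambda\Gamma$ |
| `tdiv`, `trange` | $K(D+\Gamma)$ | $K\Gamma$ | $K\lambda\Gamma$ |
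| `tgather` | $K^2(D+\Gamma)+N$ | $K^2\Gamma$ | $K^2\lambda\Gamma$ |
| ipLLM | $K^2(A+L\Gamma)$ | $K^2L\Gamma$ | $K^2L\lambda\Gamma+I$ |

*Proof.* In `tmod`, Lemma 4.3 covers steps 1, 5, 6 and 8. The prover computes $\mathbf g$ and $\mathbf f$ by running the layers of Lemma 4.2(1), and computes $\mathbf w$ by running their transposes in reverse order. Each computation takes $O(D)$ steps. One pass over $\mathbf Z$ then gives $\mathbf m$ in $O(D+p)$ steps.

Steps 2, 3, 4 and 7 exchange $O(p+t)$ elements. The verifier's main work there is $O(p+t)$ exponentiations with $O(\lambda)$-bit exponents.

The other rows follow by counting calls as in Theorem 7.3 and summing over instructions. Each merge is charged to the reduction that created the claim. Every instruction other than a matrix product can be evaluated in time linear in its size. ∎

**Corollary 7.7** (Main result). *Fix constants $\varepsilon,c>0$. Every tensor program with $B=A^{O(1)}$ has an interactive proof as in Theorem 7.4, with soundness error $O(A^{-c})$ and communication $O(LA^\varepsilon)$ words. On a RAM with $\Theta(\log A)$-bit words, the prover runs in time $O(A+LA^\varepsilon)$ beyond evaluating the program, and the verifier runs in time $O(LA^\varepsilon\log A+I)$.*

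*Proof.* Choose a prime $p=\Theta(A^\varepsilon)$, so that $K=O(1)$. Let $\lambda$ be a large enough multiple of $\log A$, and choose $P=A^{O(1)}$ satisfying (2). Then $\mathbb E$ has constant degree over $\mathbb F_p$, every step takes $O(1)$ word operations, and $\Gamma=O(A^\varepsilon)$. Apply Theorems 7.4 and 7.6, using $L\le A$. ∎

When $L\le A^{1-\varepsilon}$, the extra work is within a constant factor of reading and writing the program's tensors. This holds whichever algorithm computed the matrix products.

For negligible error, keep the same $p$ and increase $\lambda$. A single run then takes $O(A+L\Gamma)$ steps on $O(\lambda)$-bit elements. Corollary 7.5 commits to $O(L\Gamma)$ elements per prompt, where `zkAttn` commits to $\Omega(\ell hn^2)$.

## 8 Related works

**Verifiable inference.** SafetyNets [13] needs no commitments to activations, but it uses polynomial activations and does not round. zkCNN [14], zkLLM [1], Jolt Atlas [15] and Sable [3] support non-arithmetic operations by committing to per-entry data. Sable already fixes a unique integer output, so exactness alone is not new here. GKR-HND [16] publishes its quotient and remainder tables and has them scanned in linear time.

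**Rounding without advice.** The closest work in aim is that of Chen, Cheon, Kim and Park [4]. They run GKR [8] over Galois rings and express rounding through a digit-removal polynomial. Their cost per entry grows with the word length, whereas ours is constant for words of logarithmic length. GKR for Boolean circuits, including packed versions [17], also needs no advice. Applied directly, it pays for every multiplication inside a matrix product.

**Lookups.** LogUp [6], its GKR variant [18] and Lasso [19] commit to multiplicities or counters. The closest work in technique is Logup\* [5]. The vector $\omega$ in `tgather` is its pushforward, and $\mathbf m$ is an integer analogue. Sending that pushforward in the clear already gives a lookup without commitments, with communication at least $N$. Theorem 7.6 lowers this to any fixed power of $D+N$, and `tdiv` handles ranges far too large to tabulate. The factorization of $\mathrm{eq}$ across digits is the one used in Spark and Lasso [19].

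**Changing the field.** Arguments over the integers [20, 21] reduce modulo a random large prime. Here the prime is small and fixed in advance, because the residue is the quantity being computed. Checking integer arithmetic in the exponent of a binary field with GKR is used for multiplication in the Binius system. We also recall Soukhanov proposing this device for transferring prime-field claims to bits committed over a binary field, though we cannot give a precise reference. What we add is the round trip between characteristics, which extracts residues of an uncommitted tensor, and its linear-time implementation.

**Sketches.** Our sketch follows Spielman's expander cascade [22] and the linear-size hashing of Ishai et al. [23]. Its norm estimate adapts an argument of Berinde et al. [24]. Down is a form of Meir's sumcheck for tensor codes [25], used in the spirit of code switching [26]. The first step of `trange` is an approximate range proof by random projection, as in [27].

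## 9 Conclusion

The digit tensors and lookup witnesses of zkLLM can be removed without losing a linear-time prover. For exactly rounded inference, cryptography is then needed only to bind and hide the weights.

We make no claim of a practical speedup. The expander constants are large, and they enter the field size through (2). The protocol is interactive, and we have not analysed its Fiat–Shamir transform. Taking $p=2$ makes the communication per instruction polynomial in $\lambda$, at a cost of a factor $O(\log^2B)$ for the prover. Whether that communication is possible with a strictly linear prover remains open.

## A Appendix of Section 4

*Proof of Lemma 4.1.* Call a vector $\mathbf x$ of length $n$ *heavy* if $\|\mathbf x\|_1>6n\tau$. Call it *spread* if more than $\alpha n$ of its entries have norm above $\tau$. We first show that if $n\ge2$ and $\mathbf x$ is heavy but not spread, then $G_n\mathbf x$ is heavy.

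Let $S$ index the entries of norm above $\tau$. Then $|S|\le\alpha n$ and $\|\mathbf x_S\|_1>5n\tau$. Order $S$ by decreasing norm, and list the edges leaving $S$ in that order. Give each edge the norm of the entry at its left endpoint as its weight. Call an edge *late* if an earlier edge has the same right endpoint.

By expansion, the first $k$ vertices of $S$ have at most $\Delta k/4$ late edges, for every $k\le|S|$. Since the weights are nonincreasing, summation by parts bounds the total weight of late edges by $\frac\Delta4\|\mathbf x_S\|_1$.

The other edges from $S$ have distinct right endpoints and total weight at least $\frac{3\Delta}4\|\mathbf x_S\|_1$. Edges from outside $S$ carry total norm at most $\Delta n\tau$. The triangle inequality at each right vertex now gives

$$\|G_n\mathbf x\|_1\ge\tfrac\Delta2\|\mathbf x_S\|_1-\Delta n\tau>\tfrac32\Delta n\tau\ge6\cdot\tfrac n2\cdot\tau .$$

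So $G_n\mathbf x$ is heavy.

By hypothesis, $\mathbf x^{(0)}$ is heavy. A heavy vector of length 1 is spread. Hence some $\mathbf x^{(k)}$ is spread, and this $k$ does not depend on the sampled positions. The $q$ samples from $\mathbf x^{(k)}$ all have norm at most $\tau$ with probability at most $(1-\alpha)^q\le2^{-\lambda}$.

The last assertion of the lemma is the case of the discrete norm with $\tau=0$. ∎

*Proof of Lemma 4.2.* Let $c$ be the number of stages $H_j$. If $c=0$, then $\mathcal H$ is the identity and all three statements are immediate. Otherwise, each stage divides the length by $\sqrt t$, and the last stage has an input longer than $t$. Thus $Dt^{-(c-1)/2}>t$, which gives $t^c\le D^2$ and $c\le\log D$.

(1) Compute $H$ in $\log t+1$ layers. After $k$ layers, for $1\le k\le\log t$, keep $\mathbf x^{(k)}$ and a buffer of length $s$ that holds the samples from earlier levels. Pad this state to a power of two. The last layer outputs the completed buffer.

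Every row of a layer is an expander row, a copy or zero, so its sum is at most $4\Delta$. The states have total length $O(t+s\log t)=O(t)$. Stage $j$ applies these layers to each column of $\mathbf X_j$, and the lengths of the $\mathbf X_j$ decrease geometrically. So the total length is $O(D)$, and there are $c(\log t+1)=O(\log D)$ layers.

(2) The row sums of $H$ are at most $(4\Delta)^{\log t}=t^{\log4\Delta}$. Those of $\mathcal H$ are therefore at most $t^{c\log4\Delta}\le D^{\kappa-1}$, and $\mathcal H$ has at most $D$ rows.

(3) Since $t\ge6$, we have $(6t)^c\le t^{2c}\le D^4$. Suppose that $\|\mathbf X_j\|_\infty>(6t)^{c-j}\tau$, which holds for $j=0$. Apply Lemma 4.1 to a column that contains a largest entry. This gives $\|\mathbf X_{j+1}\|_\infty>(6t)^{c-j-1}\tau$, except with probability $2^{-\lambda}$. A union bound over the $c$ stages completes the proof. ∎
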